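# Subgame-Perfect Play without Synchrony: The Mean-Field Limit under Every Decision Protocol

Claude

*Autonomous unpublished manuscript*

## Abstract

A mean-field equilibrium is known to remain an approximate equilibrium when agents act at different times. This does not make it a prediction. Late movers observe early ones, and their reactions can sustain equilibria that the simultaneous game does not have. We prove that these equilibria disappear in large populations. Our setting is a finite-horizon model with finitely many observations and actions, in which rewards depend on the population's occupation measure. The only hypothesis is that equilibrium rewards stay unique after part of the play is fixed. It holds in every congestion game with continuous nondecreasing costs and in every strictly monotone mean-field game. Under it, *every* subgame-perfect equilibrium under *every* decision protocol converges to the mean-field equilibrium set, even with perfect monitoring and an adaptive scheduler. For Lipschitz congestion costs, the error is $O(1/N)$ under sequential play and $O(\sqrt{B\log N}/N)$ under batches of size $B$. For strongly monotone games with random transitions it is $O(\sqrt{\log N/N})$ under all protocols. The proof shows that backward induction amplifies errors once per dimension of the model, however many moves there are. A lower bound shows that this amplification occurs: sequential play can need a population exponential in the number of actions before the mean-field prediction is accurate.

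## 1 Introduction

Mean-field models are usually derived for agents who move simultaneously, although drivers, jobs and bidders seldom do. Yang (2026) proposed a mean-field framework in which any number of agents, from one to all $N$, act at each step, and bounded the gain from deviating from the mean-field policy. Kalai (2004) had shown that equilibria of large anonymous games survive, as approximate Nash equilibria, when the order of play is changed. Both results say that mean-field behavior is *possible* without synchrony. To conclude that timing is irrelevant, one needs the converse: forward-looking agents cannot end up anywhere else.

The converse is harder because a small agent need not have a small effect. Its action changes the population by $1/N$, but all later agents see that action and may respond to it. The standard backward-induction estimate loses a constant factor at each step, which is useless over $N$ steps. The difficulty is real. Subgame-perfect outcomes of simple congestion games need not be Nash equilibria (Groenland and Schäfer, 2018), and their inefficiency is unbounded over symmetric networks with affine costs (Correa et al., 2015).

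We show that the loss is incurred at most $d+1$ times, where $d$ is the number of observation–action pairs minus the number of observations. Our contributions are the following.

1. **Residual framework (Section 3).** We identify the property that controls asynchronous play: stability of the mean-field games that remain after part of the population has committed.

2. **Convergence under every protocol (Section 4).** We prove a non-asymptotic bound for all subgame-perfect equilibria, including mixed, asymmetric and history-dependent ones (Theorem 4.3). Convergence follows without smoothness, regularization, contraction or noise (Corollary 4.4).

3. **Rates (Section 4).** Every subgame-perfect outcome of a sequential congestion game is an approximate Nash equilibrium. The error is the marginal effect of one player times a factor that depends only on the number of strategies (Theorem 4.5). Strongly monotone games converge at the sampling rate, up to a logarithm (Theorem 4.6).

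4. **Sharpness (Sections 5 and 7).** The $d+1$ amplifications cannot be reduced below $d-1$ (Theorem 5.1). Uniqueness of the mean-field equilibrium alone does not imply convergence (Proposition 7.1).

## 2 Preliminaries

### 2.1 The Model

Let $\mathcal O$ be a finite ordered set of observations. Each $o$ has a finite nonempty action set $\mathcal A(o)$. Let $E$ be the set of *pairs* $e=(o,a)$ with $a\in\mathcal A(o)$, and put
$$m=|E|,\qquad d=m-|\mathcal O|.$$
An agent who plays $e=(o,a)$ moves to a later observation $o'>o$ with probability $P(o'\mid e)$, and finishes with the remaining probability. Let $T$ be the largest number of decisions on a trajectory. Any finite-horizon model has this form once the stage is recorded in the observation.

The outcome of play is the *occupation measure* $z\in[0,1]^E$, where $z_e$ is the fraction of the $N$ agents who played $e$. Rewards are given by a continuous map $r:[0,1]^E\to[-R,R]^E$, with $R\ge1$. Agent $i$ receives
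$$U_i=\sum_{e\text{ played by }i}r_e(z).$$

This includes finite-horizon mean-field games in which the stage-$t$ reward depends on the stage-$t$ distribution and transitions do not depend on the population. It also includes *congestion games*. There $r(z)=-M^\top c(Mz)$, the $0/1$ matrix $M$ records which resources each pair uses, and $c$ applies a nondecreasing cost $c_s$ to the load on each resource $s$. When $T=1$, observations are player types and this is the classical unweighted congestion game.

### 2.2 Decision Protocols and Perfect Play

The initial observations are fixed and have empirical distribution $\mu_0$.

**Definition 2.1 (Decision protocol).** At each step, a *protocol* selects and announces a nonempty batch of unfinished agents. The selection may be random and may depend on the whole history. The batch members choose actions simultaneously and make independent transitions, while the other agents stay where they are. All actions and transitions are public. A protocol is *sequential* if every batch is a singleton.

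There is no common clock. One agent may finish before another starts.

A *node* is a history that is terminal or ends with the announcement of a batch. A profile $\pi$ gives each batch member a mixed action at each node, and agents randomize independently. An action of positive probability is *prescribed*.

**Definition 2.2 (Perfect profile).** A profile is *$\varepsilon$-perfect* if, for each node $y$, batch member $i$, prescribed action $a$ and alternative $b$,
$$\mathbb E[U_i\mid y,a]\ \ge\ \mathbb E[U_i\mid y,b]-\varepsilon .$$
In these expectations the action of $i$ at $y$ is fixed and all other decisions follow $\pi$.

Subgame-perfect equilibria exist because the game is finite, and they are $0$-perfect.

### 2.3 Mean-Field Equilibrium

Define
$$(Dw)(o)=\sum_a w_{(o,a)}-\sum_eP(o\mid e)\,w_e .$$
A *flow from $\mu$* is a vector $w\ge0$ with $Dw=\mu$. Flows are exactly the expected occupation measures of single-agent policies started from $\mu$.

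Let $V_w$ be the optimal value function of a single agent facing the fixed rewards $r(w)$. The *gap* of $e=(o,a)$ is
$$g_e(w)=V_w(o)-r_e(w)-\sum_{o'}P(o'\mid e)V_w(o').$$
It follows from the definitions that
$$r(w)=D^\top V_w-g(w),\qquad 0\le g_e\le 2TR,\qquad \|g(w)-g(w')\|_\infty\le 2T\|r(w)-r(w')\|_\infty. \tag{1}$$
A *mean-field equilibrium* is a flow $z^*$ from $\mu_0$ that uses only pairs with $g_e(z^*)=0$. One exists by Kakutani's theorem. In a congestion game it is a Wardrop equilibrium.

## 3 The Residual Mean-Field Framework

### 3.1 Residual Equilibria

In an asynchronous game, part of the occupation measure is already fixed when an agent moves. That part need not have been chosen optimally.

**Definition 3.1 (Residual equilibrium).** Let $x,w\in[0,1]^E$. We call $w$ *$\rho$-optimal above $x$* if $w\ge x$ and $g_e(w)\le\rho$ whenever $w_e>x_e$. A *residual equilibrium at $(\mu,x)$* is a flow from $\mu$ that is $0$-optimal above $x$.

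Mean-field equilibria are the case $x=0$.

### 3.2 The Stability Modulus

**Definition 3.2 (Stability modulus).** Two vectors $w,w'\in[0,1]^E$ are *$\rho$-comparable* if they are $\rho$-optimal above some $x$ and $x'$ respectively, and for some $\mu\in\Delta(\mathcal O)$,
$$\|x-x'\|_1\le\rho,\qquad \|Dw-\mu\|_1\le\rho,\qquad \|Dw'-\mu\|_1\le\rho .$$
A *stability modulus* is a nondecreasing function $\omega$ with $\omega(\rho)\ge\rho$ such that all $\rho$-comparable $w,w'$ satisfy $\|r(w)-r(w')\|_\infty\le\omega(\rho)$.

The modulus is a property of the mean-field model. It does not involve $N$, the protocol or the strategies.

## 4 Theoretical Guarantees

### 4.1 Assumption

**Assumption 4.1 (Residual uniqueness).** For every $\mu\in\Delta(\mathcal O)$ and $x\in[0,1]^E$, all residual equilibria at $(\mu,x)$ have the same reward vector.

Call $r$ *strongly monotone* if $\langle r(w)-r(w'),w-w'\rangle\le-\lambda\|w-w'\|_1^2$ on $[0,1]^E$ for some $\lambda>0$.

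**Lemma 4.2 (Reward sensitivity).**

(a) *Under Assumption 4.1 there is a stability modulus with $\omega(\rho)\to0$ as $\rho\to0$.*

(b) *Assumption 4.1 holds if $\langle r(w)-r(w'),w-w'\rangle<0$ whenever $w,w'$ are flows from the same $\mu$ and $r(w)\ne r(w')$. In particular it holds in every congestion game with continuous nondecreasing costs.*

(c) *A congestion game with $L$-Lipschitz nondecreasing costs has the modulus $\kappa(1+L)\rho$, where $\kappa$ depends only on $P$ and $M$. If $P$ is deterministic and the rows of $M$ are distinct, then $\kappa\le(2m)^{O(m)}$.*

(d) *Let $r$ be Lipschitz and strongly monotone. There is a constant $C$ such that, whenever $w,w'$ are $\rho$-optimal above $x,x'$,*
$$\|w-w'\|_1\le C\big(\rho+\|x-x'\|_1+\|D(w-w')\|_1\big). \tag{2}$$

Part (b) covers the strict monotonicity condition of Lasry and Lions (2007). Part (c) needs no lower bound on the slopes of the costs. The proof is in Appendix A.

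### 4.2 Convergence under Every Protocol

Put $\Lambda=\log(5mT^2RN)$, and choose $\sigma$ from any applicable row of the following table.

| Case | Conditions | $\sigma$ |
|---|---|---|
| (i) | $P$ deterministic, and the protocol sequential or the profile pure | $2m/N$ |
| (ii) | $P$ deterministic, and all batches of size at most $B$ | $4m\sqrt{B\Lambda}/N$ |
| (iii) | none | $10m^2T\sqrt\Lambda\,N^{-1/3}$ |

Given a stability modulus $\omega$, define
$$\rho_0=\max\{\sigma,\varepsilon\},\qquad \rho_{j+1}=9T\,\omega(\rho_j). \tag{3}$$

**Theorem 4.3 (Perfect play is close to mean-field play).** *Fix any protocol, any $\varepsilon$-perfect profile and any mean-field equilibrium $z^*$. With probability at least $1-1/N$, and with probability one in case (i), the outcome $z$ satisfies*
$$\|Dz-\mu_0\|_1\le\sigma,\qquad \max_{e:\,z_e>0}g_e(z)\le\rho_{d+1},\qquad \|r(z)-r(z^*)\|_\infty\le\rho_{d+1}. \tag{4}$$

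The modulus is iterated $d+1$ times, although the game may last $NT$ steps. The reason is that a vector $w$ has at most $d$ positive gaps, so one of the $d+1$ intervals $(\rho_j,\rho_{j+1}]$ contains none. For a suitable reference outcome $w$, one step of backward induction shows that prescribed actions have gap at most $\rho_{j+1}$. Since the interval is empty, their gap is in fact at most $\rho_j$, and the estimate is restored. The reference outcome has to be replaced only when $j$ increases. Appendices B and C give the proof.

**Corollary 4.4 (Protocol independence).** *Suppose Assumption 4.1 holds. Let $N\to\infty$, $\mu_0^N\to\mu_0$ and $\varepsilon_N\to0$. For arbitrary protocols and arbitrary $\varepsilon_N$-perfect profiles, the distance from the outcome to the set of mean-field equilibria tends to zero in probability. The reward vector and the average payoff converge in probability to their mean-field values.*

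Consider, for instance, a fixed classical congestion game with nonnegative affine costs and positive optimal cost. Its Wardrop equilibria cost at most $4/3$ times the optimum (Roughgarden and Tardos, 2002, 2004). By Corollary 4.4, the same bound holds asymptotically for all subgame-perfect equilibria and all orders of play.

### 4.3 Finite-Population Rates

For congestion games with Lipschitz costs and deterministic transitions, Lemma 4.2(c) makes (3) linear. Exact equilibria then have error $O(1/N)$ in case (i) and $O(\sqrt{B\log N}/N)$ in case (ii). The first bound can be stated without reference to a limit.

**Theorem 4.5 (Sequential congestion games).** *Consider an unweighted $N$-player congestion game with nondecreasing costs $c_s(1)\le\dots\le c_s(N)$. Group the players into types by their strategy sets, and let $m\ge2$ be the number of type–strategy pairs. Put*
$$\delta=\sum_s\ \max_{1\le n<N}\big(c_s(n+1)-c_s(n)\big).$$
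*For every sequential protocol, every outcome of every subgame-perfect equilibrium is an additive $C_m\delta$-Nash equilibrium of the simultaneous game. The constant $C_m=2^{O(m^2\log m)}$ depends only on $m$.*

Under strong monotonicity, the exponent in case (iii) improves from $1/3$ to $1/2$.

**Theorem 4.6 (Strongly monotone games).** *Let $r$ be Lipschitz and strongly monotone. There is a constant $C$, depending only on $P$ and $r$, such that for every $N\ge2$, protocol and $\varepsilon$-perfect profile,*
$$\|z-z^*\|_1\le C\Big(\varepsilon+\sqrt{\log N/N}\Big)$$
*with probability at least $1-2/N$.*

The exponent is optimal, since one fair coin per agent already causes fluctuations of order $N^{-1/2}$. The proof is in Appendix D.

## 5 The Cost of Asynchrony

The constants above grow exponentially with the size of the model. This growth is a property of the games themselves.

**Theorem 5.1 (Lower bounds).** *For each $d$ there are one-step games with $d$ equally large types and two actions per type that have the following properties. For every $N=2dn$, there is a sequential protocol and a pure subgame-perfect equilibrium, depending only on current action counts, such that:*

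(a) *In an affine congestion game with slopes $0$ and $1$, some played action has gap $\min\{2^{d-1},n\}/N$. If $d$ is even and $n\le2^{d/2}$, the outcome has $\ell_1$ distance at least $1/2$ from the unique mean-field equilibrium. All pure equilibria of the simultaneous game are within $2d/N$ of that equilibrium.*

(b) *Let $\varphi:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\varphi(0)=0$ and $\varphi(\rho)\ge\rho$. In a game that satisfies the condition of Lemma 4.2(b) and has modulus $6\varphi$, some played action has gap at least*
$$\min\big\{\varphi^{\circ(d-1)}(1/N),\ 1/(2d)\big\}.$$

The proof is in Appendix E.

**Remark 5.2 (Required population size).** For $\varphi(\rho)=\kappa\rho$ and large $N$, the worst gap in the game of part (b) lies between $\kappa^{d-1}/N$ and $4d(54\kappa)^{d+1}/N$. In the game of part (a), pure simultaneous play is close to the mean-field equilibrium once $N\gg d$, whereas sequential play requires $N$ exponential in $d$. The protocol leaves the limit unchanged, but it can greatly change the population needed to approach it.

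## 6 Related Work

**Asynchronous mean-field models.** Yang (2026) introduced the batch protocols that motivate this paper and bounded the exploitability of a mean-field policy under a contraction condition. Kalai (2004) proved that equilibria of large semi-anonymous games remain approximate Nash equilibria in a wide class of extensive versions. Those results start from a mean-field or simultaneous equilibrium. We start from an arbitrary equilibrium of the extensive game, and use neither result.

**Sequential congestion games.** Milchtaich (1998) showed that when each player chooses a single resource, every order of play has some subgame-perfect outcome that is a Nash equilibrium. Groenland and Schäfer (2018) proved that all subgame-perfect outcomes are Nash equilibria in generic symmetric games on extension-parallel networks, and that ties can destroy this property. Paes Leme et al. (2012) introduced the sequential price of anarchy, which Correa et al. (2015) showed to be unbounded. Corollary 4.4 implies that such examples must vary the normalized game with $N$. For simultaneous play, convergence to Wardrop equilibrium was proved by Haurie and Marcotte (1985) for splittable flows and by Cominetti et al. (2023) for unsplittable ones. We know of no earlier convergence theorem for subgame-perfect play in general congestion games.

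**The convergence problem.** Existing proofs for closed-loop equilibria use a regular solution of the master equation (Cardaliaguet et al., 2019; Cecchin and Pelino, 2019), or noise that hides individual deviations (Fudenberg et al., 1998; Lacker, 2020). Here actions are observed exactly and best responses are discontinuous. With running rewards, Doncel et al. (2019) gave Markov equilibria that do not converge.

**Borrowed techniques.** Lemma 4.2 combines the usual monotonicity argument with Hoffman's (1952) error bound and sign-conformal decomposition (Rockafellar, 1969). Theorem 5.1 uses different continuation equilibria as rewards and punishments (Benoît and Krishna, 1985), passed from one group of players to the next as in Smith (1995). Proposition 7.1 uses the sequential provision of a threshold public good (Erev and Rapoport, 1990).

## 7 Examples

### 7.1 Sequential Resource Selection

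In the resource selection game of Yang (2026), agents arrive in batches and irrevocably choose one of five resources. We evaluate rewards at the final allocation, so $r_a(z)=v_a-z_a^2$ with $v=(0.5,0.75,1,1.25,1.5)$. The mean-field equilibrium is $(0,0,0,3/8,5/8)$, with welfare $71/64\approx1.109$. This is the lower end of the range reported there for learned policies.

By Theorem 4.3, every subgame-perfect equilibrium has expected welfare $71/64+O(\sqrt{B\log N}/N)$, for every schedule with batches of size at most $B$. Insensitivity to the batch size is therefore a property of equilibrium play in this game, whichever algorithm finds the equilibrium.

### 7.2 A Threshold Game

**Proposition 7.1 (Uniqueness alone is insufficient).** *There is a one-step game with affine rewards and a unique mean-field equilibrium such that, for a sequential protocol and every even $N$, the subgame-perfect equilibrium is unique and its outcome stays bounded away from the mean-field equilibrium.*

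*Proof.* Take two types with $n$ agents each and actions $0,1$. Let $y_j$ be the fraction of type $j$ that chooses $1$, and set
$$r_{(1,0)}=y_2,\qquad r_{(1,1)}=y_2-\tfrac12,\qquad r_{(2,0)}=0,\qquad r_{(2,1)}=y_1+y_2-\sqrt2 .$$
In a mean-field equilibrium $y_1=0$ by dominance, and then $y_2=0$.

Let type 1 move first. By backward induction, a type-2 agent strictly prefers $1$ if $y_1+y_2>\sqrt2$ is still attainable, and strictly prefers $0$ otherwise. Hence $y_2=1$ if at least $t=\lceil(\sqrt2-1)n\rceil$ agents of type 1 choose $1$, and $y_2=0$ if fewer do.

Now consider a type-1 agent. Suppose $v$ agents have chosen $1$ and $s$ agents of type 1, including this one, have yet to move. By backward induction, the agent strictly prefers $1$ if $v+s=t$, and strictly prefers $0$ otherwise. The unique outcome is $(y_1,y_2)=(t/n,1)$. ∎

## 8 Conclusion

Under residual uniqueness, the order of play, the batch sizes and the choice of subgame-perfect equilibrium have no effect on limiting rewards or welfare. Asynchrony does affect the finite-population error, which can be amplified once for each dimension of the model.

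**Relation to existing practice.** Replacing an asynchronous system by a synchronous mean-field model is justified in the class studied here, provided the population is large relative to the model. Theorem 5.1 shows that this proviso matters when there are many types or actions.

**Future directions.** Our model excludes population-dependent transitions and rewards that accrue from the instantaneous population at every step. It therefore does not cover the queueing game of Yang (2026). Two quantitative questions also remain. We do not know whether the exponent $1/3$ in case (iii) can always be replaced by $1/2$. The best constant in Theorem 4.5 lies between $2^{\Omega(m)}$ and $2^{O(m^2\log m)}$.

## References

Benoît, J.-P. and Krishna, V. Finitely repeated games. *Econometrica*, 1985.

Cardaliaguet, P., Delarue, F., Lasry, J.-M., and Lions, P.-L. *The Master Equation and the Convergence Problem in Mean Field Games*. Princeton, 2019.

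Cecchin, A. and Pelino, G. Convergence, fluctuations and large deviations for finite state mean field games via the master equation. *Stochastic Processes and their Applications*, 2019.

Cominetti, R., Scarsini, M., Schröder, M., and Stier-Moses, N. Approximation and convergence of large atomic congestion games. *Mathematics of Operations Research*, 2023. arXiv:2001.02797.

Cook, W., Gerards, A. M. H., Schrijver, A., and Tardos, É. Sensitivity theorems in integer linear programming. *Mathematical Programming*, 1986.

Correa, J., de Jong, J., de Keijzer, B., and Uetz, M. The curse of sequentiality in routing games. *WINE*, 2015.

Doncel, J., Gast, N., and Gaujal, B. Discrete mean field games: existence of equilibria and convergence. arXiv:1909.01209, 2019.

Erev, I. and Rapoport, A. Provision of step-level public goods: the sequential contribution mechanism. *Journal of Conflict Resolution*, 1990.

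Fudenberg, D., Levine, D., and Pesendorfer, W. When are nonanonymous players negligible? *Journal of Economic Theory*, 1998.

Groenland, C. and Schäfer, G. The curse of ties in congestion games with limited lookahead. arXiv:1804.07107, 2018.

Haurie, A. and Marcotte, P. On the relationship between Nash–Cournot and Wardrop equilibria. *Networks*, 1985.

Hoffman, A. J. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 1952.

Kalai, E. Large robust games. *Econometrica*, 2004.

Lasry, J.-M. and Lions, P.-L. Mean field games. *Japanese Journal of Mathematics*, 2007.

Milchtaich, I. Crowding games are sequentially solvable. *International Journal of Game Theory*, 1998.

Paes Leme, R., Syrgkanis, V., and Tardos, É. The curse of simultaneity. *ITCS*, 2012.

Lacker, D. On the convergence of closed-loop Nash equilibria to the mean field game limit. *Annals of Applied Probability*, 2020.

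Rockafellar, R. T. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and its Applications*, 1969.

Roughgarden, T. and Tardos, É. How bad is selfish routing? *Journal of the ACM*, 2002.

Roughgarden, T. and Tardos, É. Bounding the inefficiency of equilibria in nonatomic congestion games. *Games and Economic Behavior*, 2004.

Smith, L. Necessary and sufficient conditions for the perfect finite horizon folk theorem. *Econometrica*, 1995.

Yang, S. Mean-field reinforcement learning without synchrony. arXiv:2602.18026, 2026.

## Appendix A. Reward Sensitivity: Proof of Lemma 4.2

**Step 1: Part (a).** Let $\omega(\rho)$ be the larger of $\rho$ and the supremum of $\|r(w)-r(w')\|_\infty$ over $\rho$-comparable vectors. Suppose it does not tend to zero. Take $\rho_n\to0$ and $\rho_n$-comparable $w_n,w_n'$ whose rewards stay apart, and pass to a subsequence along which all the data in Definition 3.2 converge.

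The limits $w,w'$ are flows from the same $\mu$ and lie above the same $x$. If $w_e>x_e$, the same inequality holds eventually along the sequence, so $g_e(w)=0$. The same applies to $w'$. Thus $w,w'$ are residual equilibria at $(\mu,x)$ with different rewards, a contradiction.

**Step 2: A cone inequality.** Let $w,w'$ be $\rho$-optimal above $x,x'$, with $\|x-x'\|_1\le\rho$ and $\|D(w-w')\|_1\le2\rho$. Put $v=w'-w$ and
$$\mathcal K=\{u:\ Du=0,\quad u_e\le0\text{ if }g_e(w')>\rho,\quad u_e\ge0\text{ if }g_e(w)>\rho\}.$$
By (1) and the nonnegativity of gaps,
$$\langle r(w)-r(w'),u\rangle=\langle g(w')-g(w),u\rangle\le\rho\|u\|_1\qquad(u\in\mathcal K). \tag{5}$$
If $g_e(w')>\rho$, then $w'_e=x'_e$, so $v_e\le x'_e-x_e\le\rho$. Similarly, $g_e(w)>\rho$ implies $v_e\ge-\rho$. Hence $v$ violates each constraint of $\mathcal K$ by at most $2\rho$.

Hoffman's bound states that the distance from a point to a polyhedral cone is at most a constant times its largest constraint violation. Only finitely many cones $\mathcal K$ occur. So there are a constant $H=H(P)$ and a vector $\hat v\in\mathcal K$ with
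$$\|v-\hat v\|_1\le H\rho. \tag{6}$$

**Step 3: Parts (b) and (d).** For two residual equilibria at the same $(\mu,x)$, take $\rho=0$. Then $v\in\mathcal K$, and (5) gives $\langle r(w)-r(w'),w-w'\rangle\ge0$. Under the condition in (b), this forces $r(w)=r(w')$. In a congestion game the inner product is a sum over resources of nonpositive terms, and a term is negative whenever the cost of its resource differs. This proves (b).

If $r$ is strongly monotone and $L$-Lipschitz from $\ell_1$ to $\ell_\infty$, then (5) and (6) give
$$\lambda\|v\|_1^2\le\langle r(w)-r(w'),v\rangle\le\rho(\|v\|_1+H\rho)+LH\rho\|v\|_1 .$$
Hence $\|v\|_1\le C\rho$. Replacing $\rho$ by the sum in (2) proves (d).

**Step 4: Part (c).** Let there be $q$ resources, and put $\gamma=c(Mw')-c(Mw)$. Then $r(w)-r(w')=M^\top\gamma$, and $\gamma_s=t_s(Mv)_s$ for some $t_s\in[0,L]$. Set $\hat\gamma_s=t_s(M\hat v)_s$. By (6), $\|\gamma-\hat\gamma\|_\infty\le LH\rho$.

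Let $\mathcal K'$ consist of the $u$ with $Du=0$ such that each coordinate of $(u,Mu)$ is zero or has the sign of the corresponding coordinate of $(\hat v,M\hat v)$. This is a pointed polyhedral cone, and $\hat v\in\mathcal K'\subseteq\mathcal K$. Scale its extreme rays $u$ so that the nonzero entries of $Mu$ have absolute value at least $1$. Finitely many cones $\mathcal K'$ occur, so these generators satisfy $\|u\|_1\le H'$ for some $H'=H'(P,M)$.

If $\hat\gamma_s\ne0$, some generator $u$ has $(Mu)_s\ne0$. Every term of $\langle\hat\gamma,Mu\rangle$ is nonnegative. Using (5),
$$|\hat\gamma_s|\le\langle\hat\gamma,Mu\rangle\le\langle\gamma,Mu\rangle+qLH\rho\|u\|_1\le H'(1+qLH)\rho .$$
Since $\|r(w)-r(w')\|_\infty\le q\|\gamma\|_\infty$, the linear modulus follows.

If $P$ is deterministic, all constraint matrices have $m$ columns and entries in $\{0,\pm1\}$. By Hadamard's inequality their subdeterminants are at most $m^{m/2}$ in absolute value. Cramer's rule then gives integer generators with $H'\le m^{1+m/2}$. For an integer matrix, the sup-norm Hoffman constant is at most the number of columns times the largest absolute subdeterminant (Cook et al., 1986), so $H\le2m^{2+m/2}$. Finally, distinct rows imply $q\le2^m$. ∎

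## Appendix B. The Certificate Argument

Fix a protocol and an $\varepsilon$-perfect profile $\pi$. The game tree contains all action choices, and all transitions and batches of positive probability.

### B.1 Blocks and Typical Play

Let $x(y)$ be the occupation measure accumulated before node $y$. Let $\mu(y)(o)$ be the fraction of all agents who are at $o$ at that node.

An agent who plays $e$ and moves to $o'$ produces the *noise* $\mathbf 1_{o'}-P(\cdot\mid e)\in\mathbb R^{\mathcal O}$, where the indicator is zero if the agent finishes. Write $\zeta(y,y')$ for the total noise between two nodes. Counting arrivals and departures since the initial node $y_0$ gives
$$Dx(y)+\mu(y)=\mu_0+\zeta(y_0,y)/N. \tag{7}$$

A *segmentation* is a set of nodes, called *checkpoints*, that contains all initial and terminal nodes. The *block* of a nonterminal checkpoint $h$ consists of the paths from $h$ to the next checkpoints, which are its *exits*. Let $n(h)$ bound the number of decisions on each such path, and put
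$$\tau(h)=\sqrt{n(h)\Lambda},\qquad p=4mNTe^{-2\Lambda}.$$
In case (i) we instead make every node a checkpoint and put $\tau=p=0$. In all cases,
$$6T^2Rp\le1/N. \tag{8}$$

We use the following terms.

- A step in the block of $h$ is *balanced* if, for each pair, the number of batch members playing it is within $\tau(h)+1$ of its mean under $\pi$.
- A path from $h$ inside its block is *$k$-regular* if its steps are balanced and $\|\zeta(h,y)\|_\infty\le k\tau(h)$ at each of its nodes $y$.
- A path made of whole blocks is *regular* if it is $(m+1)$-regular in each block.
- Such a path is *typical* if it is $1$-regular in each block and all its actions are prescribed.

**Lemma B.1 (Concentration).** *From any checkpoint, play under $\pi$ is typical with probability at least $1-p$. Moreover, let $y$ be a non-exit node in the block of $h$. Fix one agent's action at $y$ arbitrarily, and let all other decisions follow $\pi$. With probability at least $1-p$, all of the following hold:*

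1. *the remaining steps of the block are balanced;*
2. *$\|\zeta(y,y')\|_\infty\le\tau(h)$ at each remaining node $y'$ of the block;*
3. *play after the exit is typical.*

*Proof.* The fixed action differs from its mean by at most $1$ in each coordinate. By Hoeffding's inequality, any given step is therefore unbalanced with conditional probability at most $2me^{-2\Lambda}$.

Reveal the transitions one at a time. Each coordinate of the remaining noise in a block is a martingale with at most $n(h)$ increments, each in a predictable interval of length $1$. By the maximal Azuma–Hoeffding inequality, some coordinate ever exceeds $\tau(h)$ in absolute value with conditional probability at most $2me^{-2\Lambda}$. There are at most $NT$ steps and at most $NT$ blocks, so a union bound gives both claims.

In case (i) there is no noise. Every step in question is balanced, because either the batch has one member or all members but one follow a pure strategy. ∎

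### B.2 Backward Induction without Accumulation

**Proposition B.2.** *Let $\sigma\ge1/N$, let $\omega$ be nondecreasing with $\omega(\rho)\ge\rho$, and define $\rho_j$ by (3). Suppose the segmentation has the following property.*

> **(★)** *Let $\rho\ge\sigma$. Let two regular terminal histories, with outcomes $w,w'$, pass through exits $h',h''$ of the same block. If $w,w'$ are $\rho$-optimal above $x(h'),x(h'')$ respectively, then $\|r(w)-r(w')\|_\infty\le\omega(\rho)$.*

*Then for every typical terminal history, with outcome $z$, there are $j\le d$ and a regular terminal history with outcome $w$ such that $w$ is $\rho_j$-optimal above $0$ and*
$$\|r(z)-r(w)\|_\infty\le2\omega(\rho_j),\qquad \max_{e:\,z_e>0}g_e(z)\le\rho_{j+1}.$$

*Proof.* Let $0\le j\le d$. A *level-$j$ certificate at a checkpoint $h$* is a regular terminal history through $h$ whose outcome $w$ satisfies:

- **(C1)** $w$ is $\rho_j$-optimal above $x(h)$;
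- **(C2)** no gap $g_e(w)$ lies in $(\rho_j,\rho_{j+1}]$.

We refer to a certificate by its outcome. It need not arise under $\pi$. We prove the following claim by backward induction over checkpoints that are reached by regular paths.

> **Claim.** For every typical continuation from $h$, with outcome $z$, there is a certificate $w$ at $h$, of some level $j$, such that
>
> **(I1)** $\|r(z)-r(w)\|_\infty\le2\omega(\rho_j)$, and
>
> **(I2)** every pair played in the continuation has $g_e(w)\le\rho_j$.

At an initial node the claim proves the proposition, since by (1) every played pair has $g_e(z)\le\rho_j+4T\omega(\rho_j)\le\rho_{j+1}$.

**Step 0: Terminal nodes.** Take $w=z$. Every observation has an action of gap zero, so at most $d$ gaps are positive. One of the $d+1$ disjoint intervals in (C2) therefore contains no gap. The other conditions hold trivially.

**Step 1: A family of exits closed under deviations.** Let $h$ be nonterminal. By Lemma B.1 it has a typical continuation. The induction hypothesis gives a certificate $w^\circ$ at the exit of this continuation. For each $o$, choose a *greedy* action $b(o)$ with $g_{(o,b(o))}(w^\circ)=0$.

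Let $Y_k$ be the set of nodes in the block of $h$, including $h$ and exits, that are reached by a $k$-regular path whose actions are all prescribed or greedy. Let $S_k$ be the set of pairs prescribed at non-exit nodes of $Y_k$. Then
$$\emptyset\ne S_1\subseteq S_2\subseteq\dots\subseteq S_{m+1}\subseteq E,$$
so $S_k=S_{k+1}$ for some $k\le m$. Fix this $k$, and let $\mathcal H$ be the set of exits in $Y_{k+1}$. These exits are reached regularly, and they include the exits of all typical continuations from $h$.

**Step 2: The reference certificate.** Among all certificates at nodes of $\mathcal H$, choose $w^*$ of maximal level $J$. Put $\Omega=\omega(\rho_J)$. By (★) and (1), every certificate $w$ at a node of $\mathcal H$ satisfies
$$\|r(w)-r(w^*)\|_\infty\le\Omega,\qquad \|g(w)-g(w^*)\|_\infty\le2T\Omega. \tag{9}$$
Call a pair *low* if $g_e(w^*)\le\rho_J$. Since $\rho_{J+1}=9T\Omega$, condition (C2) says that
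$$g_e(w^*)\le9T\Omega\quad\Longrightarrow\quad e\text{ is low}. \tag{10}$$
Applying (9) to $w^\circ$ shows that all greedy pairs are low.

Next take any typical continuation from a node of $\mathcal H$, with outcome $z$. By the induction hypothesis and (9), its pairs have $g_e(w^*)\le\rho_J+2T\Omega$. Therefore
$$\text{all its pairs are low, and }\ \|r(z)-r(w^*)\|_\infty\le3\Omega. \tag{11}$$

**Step 3: Every pair in $S_k$ is low.** Suppose not, and choose a non-low $e=(o,a)\in S_k$ with $o$ maximal in the order on $\mathcal O$. There is a non-exit node $y\in Y_k$ at which $a$ is prescribed to some agent $i$ at $o$.

Let $i$ play either $a$ or $b(o)$ at $y$, with all other decisions following $\pi$. On the event in Lemma B.1, play stays in $Y_{k+1}$ until it exits through $\mathcal H$, and is typical afterwards. On this event, all pairs that $i$ plays after the step at $y$ are low. Those inside the block belong to $S_{k+1}=S_k$ and have observations later than $o$, so they are low by the choice of $e$. Those after the block are low by (11).

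Let $U_i^*$ be the sum of the rewards $r(w^*)$ over the whole trajectory of $i$. By (11), under either action,
$$|\mathbb E U_i-\mathbb E U_i^*|\le3T\Omega+2TRp .$$
Let $u$ be the part of $U_i^*$ collected before $y$. Telescoping the definition of the gap along the remaining trajectory gives
$$\mathbb E U_i^*=u+V_{w^*}(o)-\mathbb E\sum_{e'\text{ played by }i\text{ from }y\text{ on}}g_{e'}(w^*).$$
Under $a$, the last expectation is at least $g_e(w^*)$. Under $b(o)$, it is at most $T\rho_J+2T^2Rp$. Since $\pi$ is $\varepsilon$-perfect,
$$g_e(w^*)\le\varepsilon+T\rho_J+6T\Omega+6T^2Rp\le9T\Omega .$$
The last inequality uses (8) and $\max\{\varepsilon,1/N\}\le\rho_J\le\Omega$. By (10), $e$ is low, a contradiction.

It follows that every pair played between $h$ and a node of $\mathcal H$ is low, because it is greedy or belongs to $S_{k+1}=S_k$. In particular, $w^*$ is a level-$J$ certificate at $h$.

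**Step 4: Restoring the claim.** Take a typical continuation from $h$, with outcome $z$. All its pairs are low, by Step 3 and (11). The induction hypothesis at its exit gives a certificate $w$ of level $j\le J$ that satisfies (I1).

Suppose $j<J$, and use the certificate $w^*$. Then (I2) holds, and
$$\|r(z)-r(w^*)\|_\infty\le2\omega(\rho_j)+\Omega\le\rho_{j+1}+\Omega\le2\Omega ,$$
which is (I1).

Suppose $j=J$, and keep $w$. By (9), every low pair has $g_e(w)\le\rho_J+2T\Omega\le\rho_{J+1}$. Condition (C2) for $w$ improves this to $g_e(w)\le\rho_J$. Hence $w$ is a certificate at $h$ and (I2) holds, while (I1) is unchanged. ∎

## Appendix C. Proofs of Theorem 4.3, Corollary 4.4 and Theorem 4.5

### C.1 Proof of Theorem 4.3

**Step 0: Reduction.** We construct a segmentation with two properties:

- **(A)** every regular terminal history has an outcome $w$ with $\|Dw-\mu_0\|_1\le\sigma$;
- **(B)** any two regularly reached exits $h',h''$ of one block satisfy $\|x(h')-x(h'')\|_1\le\sigma$.

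Then the vectors in (★) are $\rho$-comparable, so (★) holds for every stability modulus.

Play is typical with probability at least $1-p$. On this event, (A) and Proposition B.2 give the first two bounds in (4). The vector $w$ supplied by the proposition is $\rho_j$-comparable with $z^*$. Hence $\|r(z)-r(z^*)\|_\infty\le3\omega(\rho_j)\le\rho_{d+1}$, which is the third bound.

**Step 1: Cases (i) and (ii).** Make every node a checkpoint, with $n(h)=B$ in case (ii). There is no noise, so (A) follows from (7). Two balanced steps from the same node lead to occupation measures within $2m(\tau+1)/N\le\sigma$ of each other. This is (B).

**Step 2: Case (iii).** Put $\ell=\lceil N^{2/3}\rceil$. End the block of $h$ at the first later node $y$ that is terminal, or at which the batches announced after $h$, up to and including the one at $y$, have total size greater than $\ell$. If the batch at $h$ has size $B_h$, we may take $n(h)=B_h+\ell\in[\ell,2N]$.

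Along a terminal history, each block except the last accounts for more than $\ell$ decisions at the nodes after its start, up to and including its exit. These sets of decisions are disjoint. So there are at most $NT/\ell+1$ blocks, and
$$\sum_h n(h)\le3NT,\qquad \sum_h\tau(h)\le\sqrt{\Lambda/\ell}\,\sum_hn(h)\le3NT\sqrt{\Lambda/\ell}.$$
By (7), a regular history satisfies $\|Dw-\mu_0\|_1\le3m(m+1)T\sqrt{\Lambda/\ell}\le\sigma$. This is (A).

The first step of a regular block is balanced, and at most $\ell$ decisions follow it within the block. Hence
$$\|x(h')-x(h'')\|_1\le\frac{2m(\tau(h)+1)+2\ell}{N}\le4m\sqrt{2\Lambda/N}+4N^{-1/3}\le\sigma .$$
This is (B). ∎

### C.2 Proof of Corollary 4.4

Use case (iii) with the modulus of Lemma 4.2(a). Since $d$ is fixed, $\sigma$ and $\rho_{d+1}$ tend to zero. Any limit point of vectors satisfying the first two bounds in (4) is a flow from $\mu_0$ that uses only pairs of gap zero. Compactness gives the first assertion.

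All mean-field equilibria have the same reward vector. By (1) they also have the same average payoff, $\langle z^*,r(z^*)\rangle=\langle\mu_0,V_{z^*}\rangle$. Continuity gives the second assertion. ∎

### C.3 Proof of Theorem 4.5

If $\delta=0$, costs are constant and the claim is immediate. Otherwise put $c_s(0)=c_s(1)$, interpolate linearly, and extend each cost as a constant beyond $N$. The normalized costs $t\mapsto c_s(Nt)/(N\delta)$ have Lipschitz constants that sum to at most $1$. Merge resources that are used by the same set of pairs. The merged costs are $1$-Lipschitz and the rows of $M$ are distinct.

Apply Lemma 4.2(c) and case (i) of Theorem 4.3 with $T=1$ and $\varepsilon=0$. Every played strategy has normalized gap at most $(18\kappa)^{d+1}\,2m/N$. In the original units this is at most $2m(18\kappa)^m\delta=2^{O(m^2\log m)}\delta$. A player who switches strategy pays at least the current cost of the new strategy, so the gap bounds the gain from deviating. ∎

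## Appendix D. Proof of Theorem 4.6

We end a block only when the residual equilibrium has moved. Take $n(h)=NT$ at every checkpoint, so that $\tau=\sqrt{NT\Lambda}$ is constant, and put $\sigma=\tau/N$. Constants denoted by $C$ depend only on $P$ and $r$ and may change between occurrences.

**Step 1: The segmentation.** For a node $y$, let $G(y)=x(y)+f$, where $f$ is a flow from $\mu(y)$ that is optimal for the rewards $r(x(y)+f)$. Such an $f$ exists by Kakutani's theorem. The sum lies in $[0,1]^E$ because no agent can play a pair twice. Thus $G(y)$ is $0$-optimal above $x(y)$, and $DG(y)$ equals the right side of (7).

For each nonterminal $y$, fix a child $\bar y$ reached by a balanced step with noise at most $\tau$ in sup norm. One exists by the estimates in Lemma B.1. If $y'$ is the child of $y$ on any regular history, then (2) gives
$$\|G(y')-G(\bar y)\|_1\le C\sigma. \tag{12}$$
Let $\theta>0$ be a parameter, to be fixed in Step 2. End the block of $h$ at the first later node $y$ that is terminal or satisfies $\|G(\bar y)-G(\bar h)\|_1>\theta$.

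**Step 2: Few blocks remain.** Let $\rho\ge\sigma$. Consider a regular terminal history through an exit $h_1$ of $h$, whose outcome $w$ is $\rho$-optimal above $x(h_1)$. Suppose $K\ge0$ blocks remain from $h_1$ on, starting at $h_1,\dots,h_K$. Let $y_i$ be the child of $h_i$ on this history.

The noise from any node at or after $h_1$ to the end is at most $CK\tau$. By (2), every such node $y$ on the history satisfies
$$\|G(y)-w\|_1\le\Gamma:=C(\rho+K\sigma). \tag{13}$$
Put $\tilde x_i=\max\{x(y_i),\,w-\Gamma\mathbf 1\}$, coordinatewise. By (13), $G(y_i)$ is also $0$-optimal above $\tilde x_i$. The vectors $\tilde x_i$ increase with $i$ and lie between $w-\Gamma\mathbf 1$ and $w$, so
$$\sum_{i<K}\|\tilde x_{i+1}-\tilde x_i\|_1\le m\Gamma .$$
For $i<K$, the stopping rule, (12) and (2) give
$$\theta-C\sigma\le\|G(y_{i+1})-G(y_i)\|_1\le C\big(\|\tilde x_{i+1}-\tilde x_i\|_1+\sigma\big).$$
Summing yields $(K-1)\theta\le C_1(\rho+K\sigma)$, where $C_1$ does not depend on $\theta$.

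Choose $\theta=4C_1\sigma$. If $K\ge2$, then $K-1\ge K/2$, and the last inequality gives $K\sigma\le\rho$. The same bound is immediate when $K\le1$.

**Step 3: Conclusion.** Let $y$ be the parent of $h_1$. Either $y=h$ or the block did not end at $y$, so $\|G(\bar y)-G(\bar h)\|_1\le\theta$. Combining this with (12), (13) and Step 2 gives
$$\|w-G(\bar h)\|_1\le C\rho .$$
The point $G(\bar h)$ depends only on $h$. Since $r$ is Lipschitz, (★) holds with $\omega(\rho)=C\rho$.

By Proposition B.2, with probability at least $1-1/N$ the outcome $z$ is $C(\sigma+\varepsilon)$-optimal above $0$. By (7) and the Azuma–Hoeffding inequality over the whole game, $\|Dz-\mu_0\|_1\le m\sigma$ with probability at least $1-1/N$. Now apply (2) to $z$ and $z^*$ with $x=x'=0$. ∎

## Appendix E. Proof of Theorem 5.1

**Step 1: A family of games.** There are types $1,\dots,d$, each with $2n$ agents and actions $0,1$. Put $u_j=z_{(j,1)}-1/(2d)$, and consider rewards of the form
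$$r_{(j,1)}=b_j(u_1,\dots,u_{j-1}),\qquad r_{(j,0)}=b_j(u_1,\dots,u_{j-1})+u_j. \tag{14}$$
The gaps of actions $1$ and $0$ are $(u_j)_+$ and $(-u_j)_+$. The unique mean-field equilibrium is therefore $u=0$. In a pure simultaneous equilibrium, either $n$ or $n+1$ agents of each type choose $1$, so the outcome is within $2d/N$ of it.

**Step 2: A subgame-perfect equilibrium.** Suppose integers $1\le t_j\le n$ satisfy
$$t_j-1\le\beta_j:=N\big[b_j(t_1/N,\dots,t_{j-1}/N)-b_j(0,\dots,0)\big]. \tag{15}$$
Let the agents move one at a time, with the types in the order $d,d-1,\dots,1$.

For a mover of type $j$, let $v$ be the number of its type who have chosen $1$. Let $s$ be the number of its type yet to move, including the mover. Call the node *live* if $v+s\ge n+t_j$ and each type $i>j$ has at least $n+t_i$ agents on action $1$. The strategy is:

- at a live node, choose $1$ exactly when $v+s=n+t_j$;
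- at any other node, choose $1$ exactly when $v<n$.

From a live node, type $j$ finishes with at least $n+t_j$ agents on action $1$, and each later type $i$ finishes with exactly $n+t_i$. A node that is not live has no live descendant, and from it each later type finishes with exactly $n$.

Measure the mover's payoff in units of $1/N$, relative to $b_j(0,\dots,0)$. There are three cases.

- *The node is not live.* Action $1$ yields $0$. Action $0$ yields at most $0$ if $v<n$, and yields $v-n\ge0$ otherwise.
- *The node is live and $v+s>n+t_j$.* Action $1$ yields $\beta_j$, and action $0$ yields at least $\beta_j+t_j$.
- *The node is live and $v+s=n+t_j$.* Action $1$ yields $\beta_j$. Action $0$ ends live play and yields at most $t_j-1\le\beta_j$.

The strategy is thus optimal at every node. Its outcome is $u_j=t_j/N$ for all $j$.

**Step 3: Part (a).** Take roads $1,\dots,d$, each with cost equal to its load. Action $0$ of type $j$ uses roads $1,\dots,j$. Action $1$ uses roads $1,\dots,j-1$ and a bypass of constant cost $a_j=1/(2d)+(d-j)/d$.

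At every outcome, road $j$ has load $a_j-u_j$. The rewards therefore have the form (14), with $b_j=\sum_{i<j}u_i$ plus a constant. The choice $t_j=\min\{2^{j-1},n\}$ satisfies (15) and gives the stated gap for type $d$. If $d$ is even and $n\le2^{d/2}$, then $t_j=n$ for all $j>d/2$, so
$$\|z-z^*\|_1=\frac2N\sum_jt_j\ge\frac12 .$$

**Step 4: Part (b).** Take $b_1=0$ and $b_j=\varphi((u_{j-1})_+)$. The numbers
$$t_1=1,\qquad t_j=\min\{n,\lceil N\varphi(t_{j-1}/N)\rceil\}$$
satisfy (15). By induction, $t_d/N\ge\min\{\varphi^{\circ(d-1)}(1/N),1/(2d)\}$.

For flows from the same $\mu$, we have $\langle r(w)-r(w'),w-w'\rangle=-\sum_j(u_j-u_j')^2$. So the condition of Lemma 4.2(b) holds.

It remains to check the modulus. Let $w,w'$ be $\rho$-comparable, and suppose $u_j-u_j'>3\rho$. Then $w_{(j,1)}>x_{(j,1)}$, so $u_j\le\rho$. The total masses of type $j$ in $w$ and $w'$ differ by at most $2\rho$, so
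$$w'_{(j,0)}>w_{(j,0)}+\rho\ge x'_{(j,0)} .$$
This gives $-u_j'\le\rho$, and hence $u_j-u_j'\le2\rho$, a contradiction. By symmetry, $|u_j-u_j'|\le3\rho$ for all $j$. Since $\varphi$ is subadditive,
$$\|r(w)-r(w')\|_\infty\le\varphi(3\rho)+3\rho\le6\varphi(\rho).\qquad∎$$
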